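# LEARNED STRATA SUFFICE: THE SMALLEST CONFIDENCE REGIONS UNDER A LABEL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active inference methods learn a predictor and a sampling rule from a pilot sample, then label points independently. Many other designs are possible: one may inspect the whole pool, balance or match it, and choose each query from earlier answers. Classical efficiency bounds limit the gain from such designs, but these bounds are out of reach when the labels are hard to learn. We determine the smallest achievable volume of a confidence region with no smoothness, noise or complexity assumption on the relation between features and labels. Any adaptive procedure on a pool of size $n$ can be converted into a learner that, from $O(n)$ labeled examples, finds a bounded number of strata on which D-optimal independent sampling does as well, up to a factor $1+\delta$. A two-stage algorithm gives the converse. The optimal volume therefore lies between two values of a learning curve, both at sample sizes proportional to $n$. In every model, two-stage D-optimal sampling is nearly minimax among all adaptive procedures outside a bounded number of dyadic ranges of $n$. The linear sample size is optimal in order, and the exceptional ranges can occur.

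## 1 INTRODUCTION

### 1.1 MOTIVATION AND PROBLEM FORMULATION

When labels are expensive, a predictive model can decide which points to label and stand in for the rest (Angelopoulos et al., 2023; Zrnic and Candès, 2024). For a vector parameter, `OptAPI` (Anonymous, 2026) uses a pilot sample to choose the sampling probabilities that minimize the volume of a Wald ellipsoid. This optimizes within one family of procedures: independent sampling followed by augmented inverse probability weighting (AIPW).

The usual justification for this family is that it attains the semiparametric efficiency bound once the conditional mean and covariance of the score have been learned. For text and images, this argument says little. The label is often a deterministic function of the input, and the bound is then the variance with *every* point labeled. It remains possible that a dependent or sequential design exploits structure that no learner can turn into a predictor. This leads to the question:

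*How small can a valid confidence region be, over all ways of spending a label budget, when the labels may be too hard to learn?*

Formally, let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. from $P$ on arbitrary measurable spaces $\mathcal X\times\mathcal Y$. The target $\theta(P)\in\mathbb R^p$ minimizes $\mathbb E_P\ell_\theta(Z)$ for a convex loss. A **procedure** sees $X_1,\dots,X_n$, queries at most $\rho n$ labels, and returns a Borel set $\mathcal C\subset\mathbb R^p$. Here $\rho\in(0,1)$ is fixed. Each query may depend on the whole pool, on earlier answers and on internal randomness. Pretrained models are part of the procedure, and pilot labels count toward its budget.

### 1.2 CONTRIBUTION AND ORGANIZATION

- **Every procedure is matched by learned strata.** Any procedure yields a learner that uses $O(n)$ labeled examples and outputs strata whose D-optimal ellipsoid is essentially as small as the procedure's region (Theorem 1). This holds separately at each distribution, for regions of any shape, with leading constant one.
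- **An efficiency theory for arbitrary models.** With a matching algorithm (Theorem 2), this determines the minimax volume up to a constant rescaling of the learning sample size (Corollary 1). As an example, we locate the dimension at which active inference stops helping for halfspace labels.
- **Totals are as hard as their terms.** The main tool shows that an adaptive algorithm that estimates a pool total yields an equally accurate predictor of the individual terms it left unlabeled (Theorem 3).

**Organization.** Section 2 discusses earlier work. Section 3 gives the framework, the algorithm and the theorems. Section 4 treats two examples, and Section 5 concludes. Proofs of the theorems and a discussion of limitations are in the Appendix.

## 2 EXISTING WORKS

**Active inference.** Sampling rules for AIPW estimators are studied by Zrnic and Candès (2024), Ma and Candès (2026) and, under D-optimality, Anonymous (2026). Balanced, fixed-size and sequential pool-based designs appear in Chen et al. (2025), Skalnes and Oberst (2026) and Wu et al. (2026). Strata built from predictions or from a pilot are used by Fisch et al. (2024) and Tabord-Meehan (2023). Algorithm 1 below is a routine member of this family. The new result is the lower bound that it meets.

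**Efficiency bounds.** Armstrong (2022) and Li and Simchi-Levi (2026) extend the semiparametric bound to adaptive designs. Their bounds involve the true regression function. Robins and Ritov (1997) showed that such bounds can be unattainable without smoothness. The closest work to ours is Mou et al. (2022). For a fixed known propensity and a scalar target, they show that a sufficiently rich regression class forces an additional error term, which they determine up to constant factors. Table 1 compares these results with ours.

Table 1: Lower bounds for inference from partially observed outcomes.

| Result | Designs | Criterion | Reflects difficulty of learning | Sharp leading constant |
|---|---|---|---|---|
| Armstrong (2022); Li and Simchi-Levi (2026) | Adaptive | Local risk, covariance | No | Yes |
| Mou et al. (2022) | Fixed, independent | Scalar squared error | For suitably rich classes | No |
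| This paper | Adaptive | Volume in $\mathbb R^p$ | For every model | Yes |

**Sources of the techniques.** Converting a distinguisher into a predictor goes back to Yao (1982). Refining a partition until an energy stabilizes is the method behind regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Casacuberta et al., 2024). A direct hybrid argument over $n$ points would need accuracy vanishing with $n$, which Theorem 3 avoids. Its proof regresses an algorithm's output on subset indicators, as in datamodels (Ilyas et al., 2022), and uses decoupling in the manner of Bourgain and Tzafriri (1987). Lemma 1 is an equivalence theorem of Kiefer–Wolfowitz (1960) type. Lemma A.1 is a perturbed form of Gaussian majorization for log-subharmonic densities (De Philippis and Shenfeld, 2024), proved by the level-set method of Talenti (1976) and Nicola and Tilli (2022).

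## 3 METHODOLOGY

### 3.1 General Framework

**Assumption 1.** *For every $z$, the map $\theta\mapsto\ell_\theta(z)$ is convex, and its first three derivatives have norm at most $b\ge1$ on $\{|\theta|\le2\}$.*

Assumption 1 is in force throughout. Call $P$ **regular** if $|\theta(P)|\le1$ and both $\mathbf H=\mathbb E_P\nabla^2\ell_{\theta(P)}$ and $\mathrm{Cov}_P(\nabla\ell_{\theta(P)})$ are at least $I/b$. After rescaling, this covers means and linear, logistic and Poisson regression with bounded data. The feature $X$ may contain arbitrary information beyond the regressors. The influence function $\varphi=-\mathbf H^{-1}\nabla\ell_{\theta(P)}$ satisfies $|\varphi|\le b^2$ and $\mathrm{Cov}_P(\varphi)\succeq b^{-3}I$.

Fix $\alpha\in(0,1)$, and let $\omega_p$ be the volume of the unit ball. Define

$$\mathrm{size}(\mathcal C)=\frac{n}{\chi^2_{p,1-\alpha}}\Big(\frac{\mathrm{vol}(\mathcal C)}{\omega_p}\Big)^{2/p},\qquad \mathcal N_r(P)=\Big\{Q:\Big|\log\frac{dQ}{dP}\Big|\le\frac r{\sqrt n}\Big\}.$$

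A Wald ellipsoid with asymptotic covariance $\Sigma$ has size $(\det\Sigma)^{1/p}$.

**Definition 1.** *A procedure **achieves** $v$ at $P$ with radius $r$ if*

$$Q\{\theta(Q)\in\mathcal C,\ \mathrm{size}(\mathcal C)\le v\}\ge1-\alpha\quad\text{for all }Q\in\mathcal N_r(P).$$

As in local minimax theory, the neighborhood excludes procedures that merely guess $\theta(P)$. We require neither unbiasedness nor asymptotic normality, and query probabilities may be zero.

### 3.2 Oracle Optimal Design

Let $\mathcal G$ be a finite partition of $\mathcal X$ into strata. Put $\mu=\mathbb E_P(\varphi\mid\mathcal G)$ and $M=\mathrm{Cov}_P(\varphi\mid\mathcal G)$. Under independent sampling with a policy $\pi:\mathcal X\to(0,1]$ that is constant on strata, the AIPW estimator has asymptotic covariance

$$\Sigma(\mathcal G,\pi)=\mathbb E_P\{\mu\mu^\top+M/\pi\}=\mathrm{Cov}_P(\varphi)+\mathbb E_P\{(1/\pi-1)M\}.$$

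The **D-optimal value** of the partition is

$$D_P(\mathcal G)=\inf_{\mathbb E_P\pi\le\rho}\{\det\Sigma(\mathcal G,\pi)\}^{1/p}.$$

Refining $\mathcal G$ cannot increase this value. Taking $\pi\equiv\rho$ for the upper bound gives

$$\{\det\mathrm{Cov}_P(\varphi)\}^{1/p}\le D_P(\mathcal G)\le\rho^{-1}\{\det\mathrm{Cov}_P(\varphi)\}^{1/p}.\tag{3.1}$$

The optimal design has a dual certificate, which can be taken from a finite list that does not depend on $P$.

**Lemma 1 (Certificate).** *Given $\delta\in(0,1)$, there are a finite set $\Theta_0$ of parameters, a finite set of affine maps of $\mathbb R^p$ and a number $B$, depending only on $(p,b,\rho,\delta)$, with the following property. Let $\mathcal H(\mathcal G)$ consist of the functions $h(x,y)=A_x(\nabla\ell_\vartheta(x,y))$, where $\vartheta\in\Theta_0$ and $A_x$ is one of the affine maps, constant on each stratum. Then $|h|\le B$ for all these functions. Each regular $P$ has a $\vartheta_P\in\Theta_0$ such that, for every $\mathcal G$, some $h\in\mathcal H(\mathcal G)$ with $\vartheta=\vartheta_P$ and some $\gamma\ge0$ satisfy*

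$$\mathbb E_P\min(s,\gamma)-\gamma\rho\ \ge\ \mathrm{tr}\,\mathrm{Cov}_P(h)-p,\qquad s:=\mathrm{tr}\,\mathrm{Cov}_P(h\mid\mathcal G),\tag{3.2}$$

$$|\det\mathrm{Cov}_P(\varphi,h)|^{2/p}\ \ge\ D_P(\mathcal G)/(1+\delta/2).\tag{3.3}$$

**Remark 1.** *Think of $h$ as the score of a submodel. The left side of (3.2) bounds from below the within-stratum variance that any allocation must leave unlabeled. Inequality (3.3) says how fast the submodel moves the target.*

### 3.3 Estimation

In practice the strata must be learned.

**Definition 2.** *An **$(m,k)$-learner** is a randomized map from at most $m$ i.i.d. labeled examples to a partition $\mathcal G$ with at most $k$ strata. It **reaches** $v$ at $P$ if $D_P(\mathcal G)\le v$ with probability at least $1/2$ when the examples come from $P$.*

**Algorithm 1** Two-stage D-optimal inference on learned strata

**Input:** an $(m,k)$-learner, a number of repetitions $J_0$, and $\tau\in(0,1)$.

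1. **Pilot.** Label the first $(J_0+1)m$ points and split them into blocks of size $m$. Run the learner on $J_0$ blocks, and let $\mathcal G$ be the common refinement of its outputs.
2. **Design.** On the last block, compute the empirical minimizer $\tilde\theta$ and the plug-in versions $\tilde\varphi,\tilde\mu,\tilde M$, using zero for empty strata. Let $\tilde\pi$ minimize the determinant of the plug-in version of $\Sigma(\mathcal G,\pi)$ over $\tau\rho\le\pi\le1$ with empirical mean at most $\rho$. Call the resulting matrix $\tilde\Sigma$.
3. **Sampling.** For each of the remaining $n'$ points, draw $\xi_i\sim\mathrm{Bern}((1-\tau)\tilde\pi(X_i))$ and query $Y_i$ if $\xi_i=1$. Stop querying if the budget runs out.
4. **Estimation.** Set
$$\hat\theta=\tilde\theta+\frac1{n'}\sum_i\Big\{\tilde\mu(X_i)+\frac{\xi_i\,(\tilde\varphi(Z_i)-\tilde\mu(X_i))}{(1-\tau)\tilde\pi(X_i)}\Big\}.$$

**Output:** $\mathcal C=\{\theta:n(\hat\theta-\theta)^\top\tilde\Sigma^{-1}(\hat\theta-\theta)\le(1-\tau)^{-3}\chi^2_{p,1-\alpha}\}$.

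### 3.4 Theoretical Guarantees

Constants may depend on $p,b,\alpha,\rho$ and on the quantities named. They never depend on $\mathcal X$, the distribution or the procedure.

**Theorem 1 (Every procedure is matched by learned strata).** *For every $\delta\in(0,1)$ there are $K,r,k,n_0$ such that the following holds for $n\ge n_0$. Every procedure $\mathcal A$ can be converted into a $(Kn,k)$-learner such that, for every regular $P$ and every $v$,*

$$\mathcal A\text{ achieves }v\text{ at }P\text{ with radius }r\quad\Longrightarrow\quad\text{the learner reaches }(1+\delta)v\text{ at }P.$$

*The learner uses $\mathcal A$ as a black box and knows neither $P$ nor $v$. For fixed $p$ and $\alpha$, both $K$ and $r$ are polynomial in $b$, $1/\rho$ and $1/\delta$.*

**Theorem 2 (Converse).** *For every $\delta,r,k$ there are $K,J_0,\tau,n_0$ such that the following holds for $n\ge n_0$. Run Algorithm 1 with any $(\lfloor n/K\rfloor,k)$-learner. It has coverage at least $1-\alpha$ at every regular $P$. It achieves $(1+\delta)v$ with radius $r$ at every regular $P$ where the learner reaches $v$.*

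A **model** $\mathcal P$ is any set of regular laws. Let $\mathcal V_r(n)$ be the infimum of the values that a single procedure achieves at all $P\in\mathcal P$ with radius $r$. Let the **learning curve** $\mathcal L_k(m)$ be the infimum of the values that a single $(m,k)$-learner reaches at all $P\in\mathcal P$.

**Corollary 1 (Minimax volume).** *For every $\delta\in(0,1)$ and all sufficiently large $r,k$, there are $K,n_0$ such that every model satisfies*

$$(1+\delta)^{-1}\mathcal L_k(Kn)\ \le\ \mathcal V_r(n)\ \le\ (1+\delta)\,\mathcal L_k(n/K),\qquad n\ge n_0.$$

*Moreover, Algorithm 1 with a suitable learner achieves $(1+\delta)^4\mathcal V_r(n)$ throughout $\mathcal P$, for all $n\ge n_0$ outside at most*

$$(2\lceil\log_2K\rceil+1)\,\frac{\log(1/\rho)}{\log(1+\delta)}$$

*intervals of the form $[2^j,2^{j+1})$.*

**Remark 2.** *The learner in Theorem 1 uses more labels than the budget allows. Its role is to turn hardness of learning into hardness of inference. The last part of Corollary 1 is a comparison at equal budgets, with the pilot included.*

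The proof of Theorem 1 rests on the next result, which needs no assumption on the distribution.

**Theorem 3 (From totals to terms).** *Let $h:\mathcal X\times\mathcal Y\to\mathbb R^p$ satisfy $|h|\le B$. Consider an algorithm that sees a pool of size $n$, adaptively queries any number of labels, and reports a bounded vector $W$. Let $\zeta_i$ indicate that $Y_i$ was not queried. For every integer $K_0\ge2$, there is a rule that computes functions $q:\mathcal X\to[0,1]$ and $g:\mathcal X\to[-B,B]^p$ from $2K_0n$ labeled examples, with the following property. Under every law, with $Z=(X,Y)$ a fresh observation and $\sigma^2=n^{-1}\mathbb E|\sum_ih(Z_i)-W|^2$,*

$$\mathbb E\{q(X)s(X)\}=\mathbb E\Big\{\frac1n\sum_i\zeta_is(X_i)\Big\}\quad\text{for every bounded function }s,\tag{3.4}$$

$$\mathbb E\{q(X)|h(Z)-g(X)|^2\}\le\sigma^2+4pB(B+8\sigma)K_0^{-1/3}.\tag{3.5}$$

**Remark 3.** *An estimate of a total can be accurate because its errors cancel, and balanced designs are built to make them cancel. Theorem 3 shows that any such cancellation, however adaptively it is arranged, reveals a predictor at a sample size linear in $n$.*

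## 4 EXAMPLES

In both examples, $Y\in\{\pm1\}$ is a function of $X$ with mean zero, the law of $X$ is known, and the target is $\mathbb EY$. Labeling everything gives size $1$, which is also the semiparametric bound. Uniform labeling gives size $1/\rho$.

We use one counting argument twice. By Cauchy–Schwarz,

$$D_P(\mathcal G)\ge\frac{(\mathbb E\sqrt{1-\mu^2})^2}{\rho}\ge\frac{(1-\mathbb E|\mu|)^2}{\rho}.$$

Here $\mathbb E|\mu|$ is the maximum of $\mathbb E\{Yg(X)\}$ over sign functions $g$ that are constant on strata. Given the features and the internal randomness of an $(m,k)$-learner, at most $2^{m+k}$ such functions can arise. Suppose that, under some prior on the labeling, every fixed sign function satisfies

$$\Pr\big[\mathbb E\{Yg(X)\}>\epsilon\big]\le2e^{-cd\epsilon^2}\quad\text{for all }\epsilon>0.\tag{4.1}$$

A union bound then gives

$$\mathcal L_k(m)\ge\rho^{-1}\big(1-C\sqrt{(m+k)/d}\big)_+^2.\tag{4.2}$$

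### 4.1 Halfspace Labels

Let $X\sim N(0,I_d)$ and $Y=\mathrm{sign}(a^\top X)$ for an unknown unit vector $a$. The map $a\mapsto\mathbb E\{Yg(X)\}$ is odd and 1-Lipschitz, so concentration on the sphere gives (4.1). If $d/n\to\infty$, then $\mathcal L_k(Kn)\to1/\rho$ for every fixed $K$ and $k$. By Corollary 1, $\mathcal V_r(n)$ tends to $1/\rho$ as $n\to\infty$ and then $r\to\infty$. No balancing, matching or sequential design improves on uniform labeling, although the labels are noiseless.

If $d/n\to0$, a halfspace consistent with $n/K$ examples has error $\epsilon_n\to0$ in probability, by the VC bound. Its two sides form strata with $D_P(\mathcal G)\le1+4\epsilon_n/\rho$, so the limit is $1$. Thus the entire benefit of active inference is lost at the scale $d\asymp n$.

### 4.2 A Linear Sample Size Is Necessary

Let $X$ be uniform on $d=2\lfloor\rho n/2\rfloor$ points, and let the model contain all balanced labelings. One query per distinct value reveals every label in the pool, under any $Q\in\mathcal N_r(P)$. Hence $\mathcal V_r(n)\le1+o(1)$.

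Hoeffding's inequality for sampling without replacement gives (4.1). By (4.2), learners with $o(n)$ examples reach only $1/\rho-o(1)$. So $Kn$ cannot be replaced by $o(n)$ in Theorem 1. At this pool size, Algorithm 1 with a small pilot fraction also loses a factor close to $1/\rho$. The exceptional intervals in Corollary 1 therefore cannot be removed.

## 5 CONCLUDING REMARK

The smallest valid confidence region under a label budget is governed by the strata that can be learned from a sample comparable in size to the pool. To first order, dependence and adaptivity in the design are worth at most a constant factor in that sample size. Two questions remain open: the best dependence of this factor on $\rho$ and $\delta$, and whether a similar theorem holds for experiments with several treatment arms.

## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

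Anonymous. OptAPI: Optimally active powered inference under label budget. Submitted to ICLR 2027, 2026.

T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987.

S. Casacuberta, C. Dwork, and S. Vadhan. Complexity-theoretic implications of multicalibration. In *STOC*, 2024.

B. Chen, Z. Zhou, L. Peng, and Z. Wang. Balanced active inference. In *NeurIPS*, 2025.

G. De Philippis and Y. Shenfeld. Optimal transport maps, majorization, and log-subharmonic measures. arXiv:2411.12109, 2024.

A. Fisch, J. Maynez, R. Hofer, B. Dhingra, A. Globerson, and W. W. Cohen. Stratified prediction-powered inference for effective hybrid evaluation of language models. In *NeurIPS*, 2024.

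Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, and A. Madry. Datamodels: Predicting predictions from training data. In *ICML*, 2022.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

V. L. Ma and E. J. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

W. Mou, M. J. Wainwright, and P. L. Bartlett. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

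F. Nicola and P. Tilli. The Faber–Krahn inequality for the short-time Fourier transform. *Inventiones Mathematicae*, 2022.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

M. Tabord-Meehan. Stratification trees for adaptive randomisation in randomised controlled trials. *Review of Economic Studies*, 2023.

G. Talenti. Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa*, 1976.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

S. Wu, Y. Nair, A. Maechler, and E. J. Candès. Pro-active inference. arXiv:2610.34681, 2026.

A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.

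T. Zrnic and E. J. Candès. Active statistical inference. In *ICML*, 2024.

---

# Appendix

**Overview.** Section A collects the tools. Sections B and C prove Lemma 1 and Theorem 3. Section D combines them to prove Theorem 1. Section E proves Theorem 2 and Corollary 1, and Section F lists limitations. All algorithms are assumed jointly measurable in their inputs and internal randomness.

## A Useful Lemmas

We use three standard facts.

**(F1)** If $|dQ/dQ'-1|\le a$, then the $m$-fold products of $Q$ and $Q'$ are within $a\sqrt m$ in total variation. This follows from Pinsker's inequality.

**(F2)** The following hold uniformly over regular $P$ and $Q\in\mathcal N_r(P)$, for large $n$. The parameter $\theta(Q)$ is the unique root of $\mathbb E_Q\nabla\ell_\theta$ and is within $O(n^{-1/2})$ of $\theta(P)$. The empirical minimizer from $m$ draws of $Q$ is within $O_P(m^{-1/2})$ of $\theta(Q)$. Indeed, if a convex function has a small gradient $e$ at a point, and Hessian at least $I/(2b)$ on a fixed ball around it, then its minimizer is within $4b|e|$ of that point.

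**(F3)** For independent uniform signs $\varepsilon_j$ and a bounded set $\mathcal T\subset\mathbb R^n$, we have $\mathbb E\sup_{x\in\mathcal T}\sum_j\varepsilon_j|x_j|\le\mathbb E\sup_{x\in\mathcal T}\sum_j\varepsilon_jx_j$. This is the contraction principle (Ledoux and Talagrand, 1991, Chapter 4).

Write $\Gamma(R)=\Pr(\chi_p^2\le R^2)$, and let $\Delta$ denote the Laplacian.

**Lemma A.1.** *Let $u:\mathbb R^p\to(0,\infty)$ be real-analytic and integrable, and let it vanish at infinity. Put $\beta=\int u\,(-\Delta\log u-p)_+$. If $0<R_0<R_1$ and $\mathrm{vol}(E)\le\omega_pR_0^p$, then*

$$\int_Eu\le\frac{\Gamma(R_0)}{\Gamma(R_1)}\int u+e^{R_1^2/2}\beta.$$

**Proof.** Assume $\beta<\infty$. For $0<y<\max u$, define $R(y)$ by $\mathrm{vol}\{u>y\}=\omega_pR(y)^p$. Write $A(R)=p\omega_pR^{p-1}$.

The critical set of $u$ is null, by analyticity. The coarea formula therefore shows that $R$ is a locally absolutely continuous decreasing bijection onto $(0,\infty)$, with $-A(R)R'=\int_{\{u=y\}}|\nabla u|^{-1}$ almost everywhere. At a regular value $y$, the divergence theorem gives

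$$\int_{\{u=y\}}|\nabla u|=y\int_{\{u>y\}}(-\Delta\log u)\le yp\,\omega_pR^p+\beta.$$

By isoperimetry, the level set has area at least $A(R)$. Cauchy–Schwarz now gives $A(R)^2\le-A(R)R'\{yRA(R)+\beta\}$, that is,

$$1+R'\{yR+\beta/A(R)\}\le0.$$

Let $\Xi(R)=\int_R^{R_1}e^{x^2/2}A(x)^{-1}dx$, and let $u^*$ be the inverse function of $R$. The last inequality says that $u^*(R)e^{R^2/2}-\beta\,\Xi(R)$ is nondecreasing in $R$. Let $c$ be its value at $R_0$. Then

$$u^*(R)\le ce^{-R^2/2}+\beta\,\Xi(R)\ \text{ on }(0,R_0],\qquad u^*(R)\ge ce^{-R^2/2}\ \text{ on }[R_0,R_1].$$

The function $u^*(|t|)$ is the radial rearrangement of $u$, so $\int_Eu\le I_0:=\int_{|t|\le R_0}u^*(|t|)\,dt$. By Fubini, $\int_{|t|\le R_0}\Xi(|t|)\,dt\le\int_0^{R_1}xe^{x^2/2}dx\le e^{R_1^2/2}$. With $c'=(2\pi)^{p/2}c$, integrating the two bounds gives

$$I_0\le c'\Gamma(R_0)+e^{R_1^2/2}\beta,\qquad \int u-I_0\ge c'\{\Gamma(R_1)-\Gamma(R_0)\}.$$

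Eliminating $c'$ proves the lemma. □

## B Proof for the Optimal Design

**Proof of Lemma 1.** Choose $\tau$ with $(1-\tau)^3=1/(1+\delta/2)$. Let $\pi$ minimize $\log\det\Sigma(\mathcal G,\pi)$ subject to $\tau\rho\le\pi\le1$ and $\mathbb E\pi\le\rho$. Write $\Sigma=\Sigma(\mathcal G,\pi)$ and $s_0=\mathrm{tr}(\Sigma^{-1}M)/\pi^2$.

Let $\gamma_0$ be an upper $\rho$-quantile of $s_0$. Choose $\pi_0\in[0,1]$, constant on strata, with mean $\rho$, equal to $1$ on $\{s_0>\gamma_0\}$ and to $0$ on $\{s_0<\gamma_0\}$. Then

$$\mathbb E\{(1-\pi_0)s_0\}=\mathbb E\min(s_0,\gamma_0)-\gamma_0\rho.$$

The policy $(1-\tau)\pi_0+\tau\rho$ is feasible. First-order optimality of $\pi$ therefore gives $(1-\tau)\mathbb E(\pi_0s_0)\le\mathbb E(\pi s_0)$.

Set

$$h^\star=(1-\tau)\Sigma^{-1/2}\{\mu+(\varphi-\mu)/\pi\},\qquad\gamma=(1-\tau)^2\gamma_0.$$

Then $s^\star:=\mathrm{tr}\,\mathrm{Cov}(h^\star\mid\mathcal G)=(1-\tau)^2s_0$, and

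$$\begin{aligned}\mathrm{tr}\,\mathrm{Cov}(h^\star)-\mathbb E\min(s^\star,\gamma)+\gamma\rho&=(1-\tau)^2\,\mathbb E\{\mu^\top\Sigma^{-1}\mu+\pi_0s_0\}\\&\le(1-\tau)\,\mathbb E\{\mu^\top\Sigma^{-1}\mu+\pi s_0\}=(1-\tau)p.\end{aligned}$$

Also $\mathrm{Cov}(\varphi,h^\star)=(1-\tau)\Sigma^{1/2}$, so $|\det\mathrm{Cov}(\varphi,h^\star)|^{2/p}\ge(1-\tau)^2D_P(\mathcal G)$.

Thus $h^\star$ satisfies (3.2) and (3.3) with slack bounded away from zero, since $D_P(\mathcal G)\ge b^{-3}$. On each stratum, $h^\star$ is affine in $\nabla\ell_{\theta(P)}$, with coefficients bounded by a polynomial in $b$ and $1/(\tau\rho)$. Both sides of (3.2) and (3.3) are uniformly continuous in $h$ under the supremum norm on bounded sets. Rounding the coefficients and $\theta(P)$ to sufficiently fine fixed nets completes the proof. □

## C Proof of the Reduction from Totals to Terms

**Proof of Theorem 3.** The function $q$ constructed below does not involve $h$ or $W$. It therefore suffices to treat $p=1$ and sum over coordinates. Put $\lambda=K_0^{-1/3}$.

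Let $(Z_i)_{i\in I}$ be i.i.d., with $|I|=m\ge2n$. A *run on $I$* executes the algorithm, with fresh internal randomness, on a uniformly random ordered $n$-tuple of distinct indices. Write $\langle\cdot\rangle_I$ for the average over runs with the data held fixed. In a run, $w_i$ indicates that $i$ is in the pool, and $\zeta_i$ indicates that it is in the pool and unqueried. Let $h_i=h(Z_i)$ and $U=\sum_iw_ih_i-W$, so that $\mathbb E\langle U^2\rangle_I=n\sigma^2$.

**(i) A regression on the unqueried set.** Let $a^I\in\mathbb R^I$ minimize

$$F_I(a)=\Big\langle(U-\zeta^\top a)^2+\sum_i(\zeta_i+2\lambda w_i)a_i^2\Big\rangle_I.$$

Differentiating along the ray through $a=a^I$ gives

$$\Big\langle\sum_i(\zeta_i+2\lambda w_i)a_i^2\Big\rangle_I=\langle(U-\zeta^\top a)\,\zeta^\top a\rangle_I\le\tfrac14\langle U^2\rangle_I.$$

Put $q_i=\langle\zeta_i\mid w_i=1\rangle_I=(m/n)\langle\zeta_i\rangle_I$. By exchangeability,

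$$\mathbb E\{q_i(2a^I_i)^2\}\le\sigma^2,\qquad\mathbb E\{q_is(X_i)\}=\mathbb E\Big\langle\frac1n\sum_j\zeta_js(X_j)\Big\rangle_I.\tag{C.1}$$

**(ii) The predictor.** Define

$$\tilde g_i=\frac1{q_i+\lambda}\Big\langle\zeta_i\Big(W-\sum_{j\ne i}w_jh_j+\sum_{j\ne i}\zeta_ja_j^{I\setminus i}\Big)\ \Big|\ w_i=1\Big\rangle_I,$$

and let $g_i$ be its projection onto $[-B,B]$.

A run does not depend on $Y_i$ until it queries $Y_i$. Hence $\zeta_i$ is unaffected by $Y_i$, and so is the whole run when $\zeta_i=1$. It follows that $q_i$ and $g_i$ depend only on $X_i$ and on the other $m-1$ labeled examples. As functions of $X_i$, they define $q$ and $g$. The rule chooses $m$ uniformly from $\{K_0n+1,\dots,2K_0n\}$. Then (3.4) follows from (C.1).

For $j\ne i$, let $v^i_j=a^I_j-a^{I\setminus i}_j$. Put $v_i^i=0$ and $e_i=\langle\zeta_i\,\zeta^\top v^i\mid w_i=1\rangle_I$. The first-order condition for $a_i^I$ is

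$$\langle\zeta_i(U-\zeta^\top a^I)\mid w_i=1\rangle_I=(q_i+2\lambda)a_i^I.$$

Its left side equals $q_ih_i-q_ia_i^I-(q_i+\lambda)\tilde g_i-e_i$. Therefore

$$h_i-\tilde g_i=2a_i^I+\frac{\lambda h_i+e_i}{q_i+\lambda}.$$

If $|x|\le\min(2B,|y|+|z|)$, then $x^2\le y^2+4B|z|$. Applying this to $x=h_i-g_i$ and using (C.1),

$$\mathbb E\{q_i(h_i-g_i)^2\}\le\sigma^2+4B(\lambda B+\mathbb E|e_i|).\tag{C.2}$$

It remains to bound $\mathbb E|e_i|$.

**(iii) Stability under deletion.** A run on $I$ can be generated by deleting a uniform index and running on the rest. Hence $F_I(a)=m^{-1}\sum_iF_{I\setminus i}(a_{-i})$. Let $f_m=\mathbb E\min F_I$, which lies in $[0,n\sigma^2]$. Expanding each quadratic $F_{I\setminus i}$ about its minimizer gives

$$d_m:=f_m-f_{m-1}=\mathbb E\Big\langle(\zeta^\top v^i)^2+\sum_j\zeta_j(v_j^i)^2\Big\rangle_{I\setminus i}+2\lambda n\,\mathbb E(v^i_{j_0})^2,\tag{C.3}$$

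for any fixed $j_0\ne i$. By telescoping, the average of $d_m$ over our choice of $m$ is at most $\sigma^2/K_0$.

**(iv) Decoupling.** Equation (C.3) controls $\zeta^\top v^i$ on runs that omit $i$. The quantity $e_i$ involves runs that contain $i$, and the algorithm may react to its presence. We compare the two kinds of run.

Let $V_{ij}=\mathrm{sign}(e_i)v_j^i$. This matrix depends on the data but not on the run, and

$$n\,\mathbb E|e_i|=\mathbb E\langle\zeta^\top V\zeta\rangle_I.$$

Let $i_1,\dots,i_n$ be the pool. Draw distinct ghost indices $i_1',\dots,i_n'$ uniformly from outside the pool. Independently, draw a uniform subset $S\subset\{1,\dots,n\}$. Put $L_i(z)=\sum_{l\notin S}V_{i,i_l}z_l$ and $z^*_l=\zeta_{i_l}$. Since $V$ has zero diagonal,

$$\zeta^\top V\zeta=4\,\mathbb E_S\sum_{j\in S}\zeta_{i_j}L_{i_j}(z^*)\le4\,\mathbb E_S(T_1+T_2),$$

where

$$T_1=\sum_{j=1}^n|L_{i_j'}(z^*)|,\qquad T_2=\sup_{z\in[0,1]^n}\sum_{j\in S}\big(|L_{i_j}(z)|-|L_{i'_j}(z)|\big).$$

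Given $i_j'=i$, the run is a run on $I\setminus i$. Moreover,

$$\mathbb E_SL_i(z^*)^2\le\tfrac14(\zeta^\top v^i)^2+\tfrac14\sum_l\zeta_l(v^i_l)^2.$$

Thus (C.3) gives $\mathbb ET_1\le n\sqrt{d_m}/2$.

The variable $T_2$ does not involve the queries made in the run. Condition on the data and on $S$. For $j\in S$, swapping $i_j$ with $i_j'$ preserves the law of the indices and leaves every linear form $L_i$ unchanged. Symmetrization, (F3) and (C.3) now give

$$\mathbb ET_2\le2\,\mathbb E\sup_z\sum_{j\in S}\varepsilon_jL_{i_j}(z)\le2\,\mathbb E\sum_{l\notin S}\Big|\sum_{j\in S}\varepsilon_jV_{i_j,i_l}\Big|\le2n\sqrt{n\,\mathbb E(v^i_{j_0})^2}\le2n\sqrt{\frac{d_m}{2\lambda}}.$$

Hence $\mathbb E|e_i|\le8\sqrt{d_m/\lambda}$. Averaging over $m$ bounds this by $8\sigma/\sqrt{K_0\lambda}=8\sigma K_0^{-1/3}$. Substituting in (C.2) proves (3.5). □

## D Proof of the Main Theorem

The learner refines a partition repeatedly. Suppose the procedure beats the current D-optimal value. Lemma A.1 then shows that its output carries too much information about the total of the certificate $h$. Theorem 3 converts this information into a predictor, and splitting the strata by that predictor raises a bounded energy.

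In this section, $C$ denotes constants depending only on $(p,b,\alpha,\rho,\delta)$. They do not depend on the parameters $\kappa,\nu,K_0$ chosen below. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $\mathcal A$, $P$ and $\mathcal G$.

**Constants.** Take $B$ from Lemma 1. Define

$$R_\alpha^2=\chi^2_{p,1-\alpha},\quad R_-^2=R_\alpha^2\,\frac{1+\delta/2}{1+\delta},\quad R_0=\frac{R_-+R_\alpha}2,\quad\epsilon=\frac{1-\alpha-\Gamma(R_0)}5>0.$$

Choose $R_1>R_0$ with $\Gamma(R_0)/\Gamma(R_1)\le\Gamma(R_0)+\epsilon$, and put $\beta_0=\epsilon e^{-R_1^2/2}$. Let $\phi$ be the density of $N(0,(4p/\beta_0)I)$. Choose $T$ with

$$\int_{|t|>T}\phi\le\min\{\epsilon,\ \beta_0/(4B^2)\},$$

and set $r=2BT+1$. For a function $h$, let $P_t$ be the law with density proportional to $\exp(t^\top h/\sqrt n)$ with respect to $P$.

**The refinement step.** Given $\mathcal G$, the learner builds $\mathcal G'$ as follows.

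1. Draw a *centering sample* of $n$ labeled examples. Compute its empirical minimizer $\hat\theta_0$ (zero if none exists) and the mean $\bar h$ of each $h\in\mathcal H(\mathcal G)$. Cover the ball of radius $C_0/\sqrt n$ about $\hat\theta_0$ with a bounded number of disjoint cubes of side $\kappa/\sqrt n$.
2. Define the *summary* $O$ of a run of $\mathcal A$ as follows. Draw one uniform point in each cube, independently, and mark the cubes whose point lies in $\mathcal C$. The summary is the set of marked cubes, so it ranges over a set $\mathcal O$ of bounded size.
3. Draw $t\sim\phi$. If $|t|>T$, return $\mathcal G'=\mathcal G$. Otherwise draw $8K_0n$ further labeled examples.
4. Consider every $h\in\mathcal H(\mathcal G)$, every $\mathcal F\subset\mathcal O$, and every map $c$ from $\mathcal F$ to a fixed finite $\sqrt\nu$-net of the ball of radius $\nu^{-1/2}$. Each triple defines an auxiliary algorithm, which first runs $\mathcal A$. If $O\in\mathcal F$, it reports $W=n\bar h+\sqrt n\,c(O)$. Otherwise it queries all remaining labels and reports $W=\sum_ih(Z_i)$.
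5. For each triple, keep each example from item 3 with probability $\exp\{(t^\top h(z)-BT)/\sqrt n\}$. The kept examples are i.i.d. from $P_t$. Apply the rule of Theorem 3 to the auxiliary algorithm and the first $2K_0n$ kept examples, obtaining $(q,g)$.
6. Split the strata of $\mathcal G$ according to the values of all the pairs $(q,g)$, rounded down to multiples of $\nu$.

For large $n$, the keeping probability is at least $1/2$. For any one triple, too few examples are kept with probability $o(1)$, and in that case we set $q=g=0$. The number of strata of $\mathcal G'$ is bounded in terms of that of $\mathcal G$ and the constants.

**The energy.** Fix a regular $P$ at which $\mathcal A$ achieves $v$ with radius $r$. Let $\Psi$ list the entries of $\nabla\ell_{\vartheta_P}$ and of $\nabla\ell_{\vartheta_P}\nabla\ell_{\vartheta_P}^\top$. Define

$$\mathcal E(\mathcal G)=\mathbb E_P\big|\mathbb E_P(\Psi\mid\mathcal G)\big|^2\in[0,2b^4].$$

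Refinement cannot decrease $\mathcal E$.

**Proposition D.1.** *The constants $C_0,\kappa,\nu,K_0$ and $\eta>0$ can be chosen so that, for large $n$,*

$$D_P(\mathcal G)>(1+\delta)v\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\mathcal G')\ge\mathcal E(\mathcal G)+\eta.$$

**Proof.** Let $h,\gamma,s$ be given by Lemma 1. Put $G=\mathrm{Cov}_P(\varphi,h)$ and $\theta_t=\theta(P)+Gt/\sqrt n$. By (F2) and Chebyshev's inequality, with probability at least $1/2$ the centering sample satisfies

$$|\hat\theta_0-\theta(P)|\le C/\sqrt n,\qquad|\bar h-\mathbb E_Ph|\le2B/\sqrt n.$$

Condition on any such sample. Choose $C_0$ so that the cubes contain $\theta_t$ whenever $|t|\le T$. Let $\iota(t)$ be the conditional expectation of $\mathcal E(\mathcal G')-\mathcal E(\mathcal G)$ given $t$. It suffices to prove $\int\iota\phi\ge2\eta$. Below, $P_t$, $\mathbb E_t$ and $\mathrm{Cov}_t$ also refer to a run on a pool drawn from $P_t$.

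**(i) The summary gives a small confidence set for $t$.** Let $|t|\le T$, and let $a$ be any point of the cube containing $\theta_t$. Taylor expansion in $t$ and $a$ gives

$$e:=\mathbb E_t\nabla\ell_a=\mathbf H(a-\theta_t)+O(1/n).$$

Hence $|e|\le C\kappa/\sqrt n$ for large $n$. Define $Q$ by

$$\frac{dQ}{dP_t}=1-e^\top\mathrm{Cov}_t(\nabla\ell_a)^{-1}(\nabla\ell_a-e).$$

This density is within $C\kappa/\sqrt n$ of $1$, so $Q\in\mathcal N_r(P)$ for small $\kappa$. Also $\mathbb E_Q\nabla\ell_a=0$, so $\theta(Q)=a$. For small $\kappa$, Definition 1 and (F1) give

$$P_t\{a\in\mathcal C,\ \mathrm{size}(\mathcal C)\le v\}\ge1-\alpha-\epsilon.\tag{D.1}$$

By averaging, (D.1) also holds for the random point drawn in this cube.

For $o\in\mathcal O$, let $E_o$ be the set of $t'\in\mathbb R^p$ such that $\theta_{t'}$ lies in a cube marked by $o$. Its volume is $\kappa^p/|\det G|$ times the number of marked cubes. Condition on a region $\mathcal C$ of size at most $v$. By (3.3) and the hypothesis, the conditional mean of $\mathrm{vol}(E_O)$ is at most

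$$n^{p/2}\mathrm{vol}(\mathcal C)/|\det G|\le\omega_pR_-^p.$$

The marks are independent, and $|\det G|$ is bounded below by (3.1) and (3.3). So the conditional variance is at most $C\kappa^p$. For small $\kappa$, Chebyshev's inequality and (D.1) give

$$P_t\{t\in E_O,\ \mathrm{vol}(E_O)\le\omega_pR_0^p\}\ge1-\alpha-2\epsilon,\qquad|t|\le T.\tag{D.2}$$

**(ii) A small set forces excess information.** For each $o$ of positive probability, let $u_o(t)=\phi(t)P_t(O=o)$. These functions satisfy the hypotheses of Lemma A.1, and they sum to $\phi$. Integrate (D.2) against $\phi$, and apply the lemma to each $o$ with $\mathrm{vol}(E_o)\le\omega_pR_0^p$. This gives

$$1-\alpha-3\epsilon\le\Gamma(R_0)+\epsilon+e^{R_1^2/2}\sum_o\int u_o(-\Delta\log u_o-p)_+.$$

The last sum is therefore at least $\beta_0$.

Put $S_n=n^{-1/2}\sum_i\{h(Z_i)-\bar h\}$. Differentiation in the exponential family gives

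$$\nabla_t^2\log P_t(O=o)=\mathrm{Cov}_t(S_n\mid O=o)-\mathrm{Cov}_t(h).$$

Thus $-\Delta\log u_o-p=\beta_0/4+\Lambda(t,o)$, where

$$\Lambda(t,o)=\mathrm{tr}\,\mathrm{Cov}_t(h)-p-\mathrm{tr}\,\mathrm{Cov}_t(S_n\mid O=o)\le B^2.$$

Write $\Lambda_+(t)=\mathbb E_t\{\Lambda(t,O)_+\}$. By the choice of $T$,

$$\int_{|t|\le T}\Lambda_+\phi\ \ge\ \beta_0/2.\tag{D.3}$$

**(iii) Excess information yields a predictor.** Fix $t$ with $|t|\le T$. Since $|\mathbb E_th-\mathbb E_Ph|\le B^2T/\sqrt n$, we have $\mathbb E_t|S_n|^2\le C$. Take

$$\mathcal F=\{o:\Lambda(t,o)>0,\ |\mathbb E_t(S_n\mid O=o)|\le\nu^{-1/2}\},$$

and let $c(o)$ be the net point nearest to $\mathbb E_t(S_n\mid O=o)$. The triple $(h,\mathcal F,c)$ is one of those tried by the learner. By Markov's inequality, the second condition in $\mathcal F$ fails with probability at most $C\nu$. The auxiliary algorithm therefore has

$$\begin{aligned}\sigma^2&=\mathbb E_t\{1_{O\in\mathcal F}|S_n-c(O)|^2\}\\&\le P_t(O\in\mathcal F)\{\mathrm{tr}\,\mathrm{Cov}_t(h)-p\}-\Lambda_+(t)+C\nu.\end{aligned}$$

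In particular $\sigma\le C$. Choose $K_0=\lceil C\nu^{-3}\rceil$. By (3.5), the pair $(q,g)$ for this triple satisfies

$$\mathbb E\{q|h-g|^2\}\le P_t(O\in\mathcal F)\{\mathrm{tr}\,\mathrm{Cov}_P(h)-p\}-\Lambda_+(t)+C\nu+o(1).\tag{D.4}$$

The expectation is over the learner's examples and a fresh observation. That observation may be drawn from either $P_t$ or $P$, at a cost of $o(1)$.

**(iv) The predictor raises the energy.** Let $s'=\mathrm{tr}\,\mathrm{Cov}_P(h\mid\mathcal G')$. The rounded versions of $q$ and $g$ are constant on the strata of $\mathcal G'$. Hence

$$\mathbb E\{q|h-g|^2\}\ge\mathbb E(qs')-C\nu.$$

On each stratum of $\mathcal G$, the function $h$ is a fixed affine image of $\nabla\ell_{\vartheta_P}$. It follows that $|s'-s|\le C|\mathbb E_P(\Psi\mid\mathcal G')-\mathbb E_P(\Psi\mid\mathcal G)|$, and so $\mathbb E|s'-s|\le C\sqrt{\iota(t)}$.

When $O\in\mathcal F$, at most $\rho n$ labels are queried. On this event,

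$$\frac1n\sum_i\zeta_is(X_i)\ge\frac1n\sum_i\min\{s(X_i),\gamma\}-\gamma\rho.$$

Under $P_t$, the average on the right is within $o(1)$ of $\mathbb E_P\min(s,\gamma)$ in $L_1$. By (3.4) and (3.2),

$$\mathbb E(qs)\ge P_t(O\in\mathcal F)\{\mathrm{tr}\,\mathrm{Cov}_P(h)-p\}-o(1).$$

Combining these bounds with (D.4) gives

$$\Lambda_+(t)\le C\nu+C\sqrt{\iota(t)}+o(1).$$

Integrate against $\phi$ over $|t|\le T$, and use (D.3) and Jensen's inequality. With $\nu=\beta_0/(8C)$ and $n$ large, we obtain $\int\iota\phi\ge\{\beta_0/(4C)\}^2=:2\eta$. □

**Proof of Theorem 1.** Start from the trivial partition $\mathcal G_0$. Apply the refinement step $J=\lceil4b^4/\eta\rceil$ times with fresh data, and return $\mathcal G_J$. The values $D_P(\mathcal G_j)$ are nonincreasing in $j$. Proposition D.1 therefore gives

$$2b^4\ge\eta\sum_{j<J}\Pr\{D_P(\mathcal G_j)>(1+\delta)v\}\ge\eta J\,\Pr\{D_P(\mathcal G_J)>(1+\delta)v\}.$$

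The last probability is at most $1/2$. The learner uses at most $Kn$ examples, with $K=J(8K_0+1)$, and it returns a bounded number of strata.

For fixed $p$ and $\alpha$, we have $1/\epsilon=O(1/\delta)$, and we may take $R_1^2=O(\log(1/\epsilon))$. Thus $B$, $1/\beta_0$, $T$ and the constants in steps (iii) and (iv) are polynomial in $b$, $1/\rho$ and $1/\delta$. The same is then true of $K$ and $r$. □

## E Proofs for the Two-Stage Algorithm

**Proof of Theorem 2.** Choose $\tau$ with $(1-\tau)^{-5}\le1+\delta$, and put

$$\epsilon'=\Pr\{\chi^2_p\le\chi^2_{p,1-\alpha}/(1-\tau)\}-(1-\alpha)>0.$$

Choose $J_0$ with $2^{-J_0}\le\epsilon'/4$. Then choose $K$ so that $c=(J_0+1)/K$ satisfies $c\le\tau\rho/2$ and $2r\sqrt c\le\epsilon'/4$.

Let $Q\in\mathcal N_r(P)$. The partition has at most $k^{J_0}$ strata and is independent of the last pilot block. By (F2) and boundedness, the empirical mass of each stratum, and the empirical first and second moments of $\tilde\varphi$ over it, are within $O_P(n^{-1/2})$ of the corresponding integrals for $\varphi$ under $P$. All error terms below are therefore uniform in $P$, $Q$ and the learner.

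*Budget.* The number of requested labels is at most $\{c+(1-\tau)\rho+o_P(1)\}n$. The budget thus runs out with probability $o(1)$, and we may analyze the algorithm without the stopping rule.

*Coverage.* Given the pilot, the summands in the estimation step are i.i.d. With probability tending to one they are uniformly bounded. Their mean is

$$\mathbb E_Q\tilde\varphi=\theta(Q)-\tilde\theta+O_P(1/n).$$

Their covariance is bounded away from zero and is at most $(1-\tau)^{-1}\tilde\Sigma+o_P(1)$. Also $n/n'\le(1-\tau)^{-1}$. The central limit theorem gives coverage at least $1-\alpha+\epsilon'-o(1)$, whatever the learner does.

*Size.* Let $\pi$ be feasible for $D_P(\mathcal G)$. Replacing it by $(1-\tau)\pi+\tau\rho$ inflates $\Sigma$ by a factor of at most $(1-\tau)^{-1}$. After a further change of order $o_P(1)$, this policy is feasible in the design step. Hence

$$\mathrm{size}(\mathcal C)\le(1-\tau)^{-4}D_P(\mathcal G)+o_P(1).$$

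Suppose the learner reaches $v$ at $P$, so that $v\ge b^{-3}$. Under $P$, the event $D_P(\mathcal G)>v$ has probability at most $2^{-J_0}$. By (F1), its probability under $Q$ is at most $2^{-J_0}+2r\sqrt c\le\epsilon'/2$. Thus $\mathrm{size}(\mathcal C)\le(1+\delta)v$ except with probability $\epsilon'/2+o(1)$. Together with the coverage bound, this proves the theorem. □

**Proof of Corollary 1.** The two inequalities follow from Theorems 1 and 2. Indeed, Theorem 1 remains true for larger $r$ and $k$, and $\mathcal L_k$ is nonincreasing, so the larger of the two constants $K$ serves for both.

If $\mathcal L_k(n/K)\le(1+\delta)\mathcal L_k(Kn)$, use a learner that reaches $(1+\delta)\mathcal L_k(n/K)$ throughout $\mathcal P$. Algorithm 1 then achieves $(1+\delta)^4\mathcal V_r(n)$.

Otherwise, let $a=\lceil\log_2K\rceil$ and $n\in[2^j,2^{j+1})$. Then

$$\log\mathcal L_k(2^{j-a})-\log\mathcal L_k(2^{j+a+1})>\log(1+\delta).$$

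By (3.1), $\log\mathcal L_k$ has total variation at most $\log(1/\rho)$. Summed over all $j$, the left side is at most $(2a+1)\log(1/\rho)$. This bounds the number of exceptional $j$. □

## F Limitations

- **Regime.** The target dimension $p$ and the budget fraction $\rho$ are fixed, and the derivatives of the loss are bounded. The feature space and the model may change arbitrarily with $n$.
- **Constants.** The factor $K$ in Theorem 1 is a polynomial of high degree, and our bound on the number of strata is of tower type. The conversion is a tool for proving lower bounds and is not meant to be run.
- **Choice of learner.** The results reduce optimal inference to learning good strata. They do not say which learner is best for a given model.
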